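\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jx}{\langle\xi\rangle}
\newcommand{\cv}{\hat\sigma^2_{\mathrm{CV}}}
\newcommand{\icv}{\hat\sigma^2_{\mathrm{ICV}}}
\newcommand{\ml}{\hat\sigma^2_{\mathrm{ML}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

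\title{Scale Parameter Estimators for Gaussian Process Interpolation with Mat\'ern Priors: Exact Cross-Validation Rates and the Depth of the Boundary Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The width of a Gaussian process credible interval is usually set by an estimated scale parameter. For the Brownian motion prior, Naslidnyk, Kanagawa, Karvonen and Mahsereci bounded the cross-validation estimate from above, and showed that omitting the two end points widens the range of smoothness to which it adapts. We treat Mat\'ern priors of every Sobolev order $\tau>d/2$ on Lipschitz domains in $\R^d$, with a fixed true function and any number $L$ of omitted boundary layers. Ordinary cross-validation adapts up to smoothness $\tau+1/2$, and interior cross-validation up to $2\tau$. If $\tau$ is not an integer, the boundary contribution decays exactly like $L^{1-2\tau}$, and we find the sharp power of the sample size that $L$ must reach. If $\tau$ is an integer, logarithmically many layers suffice, and they are necessary when $d=1$ and $\tau\ge2$. These rates determine when interior credible intervals are calibrated. For the Brownian motion prior we characterise the functions that attain the earlier upper bounds.
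\end{abstract}

\tableofcontents

\section{Introduction}

A Gaussian process (GP) fitted to $N$ exact values of a function $f$ returns a prediction $m_N(x)$ and a variance $k_N(x)$. The resulting credible intervals are informative only if $\sqrt{k_N}$ has the order of the error $|f-m_N|$. The variance is fixed by the kernel and the input points, whereas the error depends on the smoothness of $f$. The two orders therefore differ unless the kernel happens to match $f$.

\subsection{Scale parameter estimation}

The cheapest remedy is to multiply the kernel by a number $\sigma^2$ estimated by maximum likelihood (ML) or by leave-one-out cross-validation (CV). \citet{NKKM} compared the two methods for the Brownian motion kernel on an interval. Their main theorem states that
\begin{equation}\label{eq:old}
\cv=\bigo\big(N^{1-\min\{2s,3\}}\big)
\end{equation}
for $f$ of H\"older smoothness $s$, while $\ml$ stays of order $N^{-1}$ once $s>1$. The rate \eqref{eq:old} stops improving at $s=3/2$ because of the end points. Their \emph{interior cross-validation} (ICV) omits these points and adapts up to $s=2$.

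They left three questions open. Are there matching lower bounds for a fixed $f$? What happens for Mat\'ern kernels and in higher dimensions? How many boundary points must be omitted for such kernels? For the last question they suggested that a fixed number, depending on the kernel, might be enough.

\subsection{Contributions}

We address all three questions. Consider the Mat\'ern kernel of any order $\nu>0$ and quasi-uniform points in a bounded Lipschitz domain in $\R^d$. Put $\tau=\nu+d/2$. Let $\icv[L]$ be the CV estimator without the residuals at points within $L$ mesh widths of the boundary, so that $\icv[0]=\cv$. For $f$ of smoothness $s\in(0,2\tau]$, $s\ne\tau+1/2$, we prove
\begin{equation}\label{eq:law}
\icv[L]\lesssim N^{2(\nu-s)/d}+N^{-1-1/d}D(L),\qquad
D(L)=\begin{cases}(1+L)^{1-2\tau}&\text{if }\tau\notin\N,\\ e^{-cL}&\text{if }\tau\in\N,\end{cases}
\end{equation}
uniformly in $L$. For $\nu=1/2$, $d=1$ and $L=0$ this is the rate \eqref{eq:old}.

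The main point is that \eqref{eq:law} is sharp for individual functions and for all large $N$. The first term is attained by self-similar $f$. The second is attained under a boundary condition that holds for all but at most one of the shifts $f+c$, $c\in\R$. We prove this for all $L$ when $\tau\notin\N$, for $L=0$ when $\tau\in\N$, and, with another constant in the exponent, for all $L$ when $d=1$ and $\tau\in\{2,3,\dots\}$. For integer $\tau$ and $d\ge2$, the decay in $L$ is proved only as an upper bound.

It follows that a fixed number of omitted layers is in general not enough. For non-integer $\tau$, adaptation to smoothness $s>\tau+1/2$ holds if and only if
\[
L\gtrsim N^{(2s-2\tau-1)/(d(2\tau-1))}.
\]
We also determine when the credible intervals are calibrated for a fixed $f$, and give a necessary and sufficient condition for \eqref{eq:old} to be attained.

Sections~\ref{sec:background} and~\ref{sec:setting} give the background and assumptions. The rates are stated in Section~\ref{sec:main} and applied to credible intervals in Section~\ref{sec:ci}. Section~\ref{sec:conclusion} lists open questions, and Section~\ref{sec:proofs} contains the proofs.

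\subsection{Related work}

\paragraph{Random setting.}
\citet{Bachoc13} compared ML and CV under misspecification, and \citet{BLN} analysed CV for a well-specified Ornstein--Uhlenbeck process. \citet{NKKM} obtained two-sided bounds in expectation when $f$ is a fractional Brownian motion or its integral. \citet{KB} study scale estimates and calibration in expectation when $f$ is a GP whose Sobolev order differs from that of the model. Our results concern a fixed function.

\paragraph{Deterministic setting.}
The ML scale estimate for Sobolev kernels was analysed by \citet{K20} and \citet{Wang}. \citet{K23} used a Fourier self-similarity condition, close to ours, for ML estimation of smoothness; such conditions come from the theory of adaptive credible sets \citep{SVZ}. His estimates for CV give $\cv=\bigo(1)$ for $f$ in the native space. The closest work is \citet{NKKM}, whose Appendix~D reports numerical rates for Mat\'ern kernels on an interval.

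Error bounds for rough functions are due to \citet{NWW}. For superconvergence and its hidden boundary conditions see \citet{Schaback} and \citet{KSW}. \citet{Wenzel} proves inverse theorems for the error and, as we do, treats the interpolation coefficients as a discretised density. \citet{Johnson} proved the gain of half an order for surface splines on smooth domains.

\paragraph{Techniques.}
Several ideas are adapted from elliptic equations. Lemma~\ref{lem:ext} is a version of the difference quotient method of \citet{Savare}, which \citet{BN} applied to the fractional Laplacian. Lemma~\ref{lem:interior} is an interior estimate in the manner of \citet{NS}; see \citet{BLNoc} for a nonlocal version and \citet{HNW} for the iteration that gives exponential decay. Lemma~\ref{lem:anti} rests on the antilocality of the fractional Laplacian, which goes back to \citet{Riesz} and was used for approximation by \citet{GSU}. The boundary singularities of fractional-order problems on smooth domains are described by \citet{Grubb}.

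\section{Background}\label{sec:background}

\subsection{Gaussian process regression}

Let $X=\{x_1,\dots,x_N\}$, let $k$ be a positive definite kernel, and put $K=(k(x_n,x_m))_{n,m}$. For a centred prior, the posterior mean and variance are
\[
m_N(x)=k(x,X)^\top K^{-1}f(X),\qquad k_N(x)=k(x,x)-k(x,X)^\top K^{-1}k(x,X).
\]
Replacing $k$ by $\sigma^2k$ leaves $m_N$ unchanged and multiplies $k_N$ by $\sigma^2$.

\subsection{Kernel parameter estimation}

Write $m_{\setminus n}$ and $k_{\setminus n}$ for the posterior mean and variance computed without $x_n$. The estimators of $\sigma^2$ are
\begin{equation}\label{eq:est}
\ml=\frac{f(X)^\top K^{-1}f(X)}N,\qquad
\cv=\frac1N\sum_{n=1}^N\frac{[f(x_n)-m_{\setminus n}(x_n)]^2}{k_{\setminus n}(x_n)}.
\end{equation}
With $a=K^{-1}f(X)$, block inversion gives the identities of \citet{Dubrule}:
\begin{equation}\label{eq:loo}
f(x_n)-m_{\setminus n}(x_n)=\frac{a_n}{(K^{-1})_{nn}},\qquad k_{\setminus n}(x_n)=\frac1{(K^{-1})_{nn}}.
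\end{equation}

\section{Setting}\label{sec:setting}

Throughout, $\Omega\subset\R^d$ is a bounded connected open set with Lipschitz boundary, and
\[
\Omega_\delta=\{x\in\overline\Omega:\dist(x,\partial\Omega)\ge\delta\},\qquad
\Omega^\delta=\{x\in\R^d:\dist(x,\Omega)\le\delta\}.
\]
The norm of $L^2(\R^d)$ is $\|\cdot\|_2$, and $|\cdot|$ is the Euclidean norm. Statements about $N$ hold for all sufficiently large $N$. The positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. They may depend on $f$, but never on $N$ or $L$.

\subsection{Mat\'ern kernel}

Let $\nu>0$, $\tau=\nu+d/2$ and $\jx=(1+|\xi|^2)^{1/2}$. The Mat\'ern kernel of order $\nu$ is
\[
k(x,y)=(2\pi)^{-d}\int e^{i(x-y)\cdot\xi}\jx^{-2\tau}\,d\xi .
\]
Any other fixed length scale is covered by dilating $\Omega$. This is the reproducing kernel of $H=H^\tau(\R^d)$ with inner product $\ip vw=\int(Av)w$, where $A=(1-\Delta)^\tau$. We write $\|\cdot\|$ for the norm of $H$. Note that $\tau>1/2$.

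For $S\subset\R^d$, let $P_S$ be the orthogonal projection onto the closed span of $\{k(\cdot,x):x\in S\}$. Its null space consists of the functions that vanish on $S$. If $F\in H$ extends $f$, then $\|f\|_S=\|P_SF\|$ is the least norm of a function equal to $f$ on $S\subset\overline\Omega$. We call $G=P_\Omega F$ the \emph{minimum-norm extension} of $f$.

\subsection{Sequences of designs}

The designs $X=X_N\subset\overline\Omega$ need not be nested. Their fill distance is $h=\sup_{x\in\Omega}\dist(x,X)$. We always assume that they are \emph{quasi-uniform}: for some $C_{\rm qu}\ge1$,
\[
|x_n-x_m|\ge h/C_{\rm qu}\qquad(n\ne m).
\]
Comparing volumes gives $h\asymp N^{-1/d}$.

\subsection{Smoothness classes}

To treat H\"older and Sobolev functions together, we use an averaged modulus of the kind studied by \citet{SP}. For continuous $F$ put
\[
\osc(x,t)=\inf_{\deg p\le\lfloor s\rfloor}\ \sup_{|y-x|\le t}|F(y)-p(y)|,
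\]
where the infimum is over polynomials.

\begin{definition}
For $0<s<2\tau$, the class $\cS^s$ consists of the restrictions to $\overline\Omega$ of continuous, compactly supported $F$ with $\|\osc(\cdot,t)\|_2=\bigo(t^s)$ as $t\to0$. The class $\cS^{2\tau}$ consists of the restrictions of functions in $H^{2\tau}(\R^d)$.
\end{definition}

Let $s<2\tau$. By Taylor's theorem, $\cS^s$ contains the restrictions of $C^{l,\alpha}(\R^d)$ for $l+\alpha=s$. If $s>d/2$, it also contains those of the Besov space $B^s_{2,\infty}(\R^d)\supset H^s(\R^d)$, which consists of the $F\in L^2$ with $\int_{|\xi|>1/t}|\hat F|^2\lesssim t^{2s}$. Indeed, the Bramble--Hilbert lemma and the Sobolev embedding give
\begin{equation}\label{eq:BH}
\|\osc(\cdot,t)\|_2\lesssim t^r\|F\|_{H^r}\qquad(d/2<r\le\lfloor s\rfloor+1),
\end{equation}
and it suffices to split $F$ at frequency $1/t$.

\subsection{Self-similar and boundary-active functions}

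Lower bounds require that $f$ is not smoother than assumed and that it interacts with the boundary.

\begin{definition}\label{def:ss}
A function $f\in\cS^s$ is \emph{self-similar} if there is $\chi\in C_c^\infty(\Omega)$ such that
\[
\liminf_{t\to0}t^{-2s}\int_{|\xi|>1/t}|\widehat{\chi f}(\xi)|^2\,d\xi>0\quad\text{if }s<2\tau,
\qquad \ip G\chi\ne0\quad\text{if }s=2\tau.
\]
For $s>\tau+1/2$, it is \emph{boundary-active} if
$\limsup_{\delta\to0}\delta^{-1}\big(\|f\|_\Omega^2-\|f\|_{\Omega_\delta}^2\big)>0$.
\end{definition}

Neither condition involves the design. For the Brownian motion kernel on $[0,T]$ the squared norm is $\int_0^T f'(x)^2dx$, so the second condition is the analogue of $f'(T)\ne0$. It is generic in a strong sense.

\begin{proposition}\label{prop:generic}
Let $\tau+1/2<s\le2\tau$ and $f\in\cS^s$. Then $f+c$ is boundary-active for all but at most one $c\in\R$. If $s=2\tau$, then $f+c$ is also self-similar for all but at most one $c$.
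\end{proposition}
\begin{proof}See Section~\ref{sec:ext}.\end{proof}

For $s<2\tau$, adding a constant does not affect self-similarity. As an example, let $f$ be a finite combination of Mat\'ern kernels of order $\nu_0$ with non-zero weights and distinct centres, one of which lies in $\Omega$. If $s=2\nu_0+d/2<2\tau$, then $f$ belongs to $\cS^s$ and is self-similar. To see this, take $\chi=1$ near that centre and $\chi=0$ near the others. Then $\chi f$ differs from a multiple of one kernel by a Schwartz function.

\section{Main results}\label{sec:main}

\subsection{Cross-validation and maximum likelihood}\label{sec:cv}

\begin{theorem}[Rate of CV decay for Mat\'ern kernels]\label{thm:cv}
Let $0<s\le2\tau$ and $f\in\cS^s$. Then
\[
\cv=\begin{cases}
\bigo\big(N^{2(\nu-s)/d}\big)&\text{if }s<\tau+1/2,\\
\bigo\big(N^{-1-1/d}\log^2N\big)&\text{if }s=\tau+1/2,\\
\bigo\big(N^{-1-1/d}\big)&\text{if }s>\tau+1/2.
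\end{cases}
\]
One may replace $\bigo$ by $\Theta$ in the first case if $f$ is self-similar, and in the third case if $f$ is boundary-active.
\end{theorem}
\begin{proof}See Section~\ref{sec:pf-cv}.\end{proof}

For $s>\tau$ one has $N\ml=\|P_XG\|^2\to\|f\|_\Omega^2$ \citep{K20}. Thus ML stops adapting at $s=\tau$, and CV gains exactly half a derivative for every $\nu$ and $d$. For $d=\nu=1$ and the kernel combinations above, Theorem~\ref{thm:cv} gives $\cv=\Theta(N^{1-4\nu_0})$ when $\nu_0<3/4$. This is the range of adaptation observed numerically by \citet[Appendix~D]{NKKM}.

\begin{remark}
The logarithm cannot be removed in general. Take $\tau=d=1$ and $f(x)=x\log x$ on $(0,1)$, which belongs to $\cS^{3/2}$. On uniform grids containing $0$, the first summand of $\cv$ alone contributes order $N^{-2}\log^2N$.
\end{remark}

\subsection{Interior cross-validation estimators}\label{sec:icv}

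For a depth $L\ge0$ define
\[
\icv[L]=\frac1N\sum_{x_n\in\Omega_{Lh}}\frac{[f(x_n)-m_{\setminus n}(x_n)]^2}{k_{\setminus n}(x_n)}.
\]
All observations are still used in the predictions. Only the residuals near the boundary are omitted. The following theorem is our main result.

\begin{theorem}[Rate of ICV decay at every depth]\label{thm:icv}
Let $0<s\le2\tau$ and $f\in\cS^s$. There is $\delta_0>0$ such that the following hold uniformly for $0\le L\le\delta_0/h$.
\begin{enumerate}
\item[(i)] If $s\ne\tau+1/2$, the upper bound \eqref{eq:law} holds.
\item[(ii)] If $f$ is self-similar, then $\icv[L]\gtrsim N^{2(\nu-s)/d}$.
\item[(iii)] If $\tau\notin\N$, $s>\tau+1/2$ and $f$ is boundary-active, then
\[
\icv[L]\gtrsim N^{-1-1/d}(1+L)^{1-2\tau}.
\]
\item[(iv)] If $d=1$, $\tau\in\{2,3,\dots\}$, $s>\tau+1/2$, and $f$ is self-similar and boundary-active, then $\icv[L]\gtrsim N^{-2}e^{-CL}$.
\end{enumerate}
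Moreover, $\icv[\delta/h]=\bigo(N^{2(\nu-s)/d})$ for each fixed $\delta>0$, including when $s=\tau+1/2$.
\end{theorem}
\begin{proof}See Section~\ref{sec:pf-icv}.\end{proof}

Call a sequence of depths $L_N\le\delta_0/h$ \emph{adaptive} if $\icv[L_N]=\Theta(N^{2(\nu-s)/d})$. Comparing the two terms in Theorem~\ref{thm:icv} gives the required depth.

\begin{corollary}[Number of omitted layers]\label{cor:depth}
Let $\tau+1/2<s\le2\tau$, and let $f\in\cS^s$ be self-similar and boundary-active.
\begin{enumerate}
\item[(a)] If $\tau\notin\N$, then $(L_N)$ is adaptive if and only if $L_N\gtrsim N^{(2s-2\tau-1)/(d(2\tau-1))}$.
\item[(b)] If $\tau\in\N$, then $L_N\ge C\log N$ is sufficient for $C$ large enough. If also $d=1$ and $\tau\ge2$, then $L_N\gtrsim\log N$ is necessary.
\end{enumerate}
\end{corollary}

At $s=2\tau$, part (a) requires a strip of fixed width, and hence a fixed proportion of the residuals, to be omitted. This is so even for $f\equiv1$. For the usual orders $\nu=1/2,3/2,5/2$, case (a) applies in even dimensions and case (b) in odd dimensions. On an interval, no bounded depth is adaptive for any $\nu\ne1/2$.

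\subsection{Brownian motion kernel}\label{sec:bm}

In this subsection $k(x,y)=\min(x,y)$ and $0=x_0<x_1<\dots<x_N=T$, with all gaps of order $1/N$. As in \citet{NKKM}, $\icv$ omits the summands $n=1$ and $n=N$. Put
\[
\omega(t)=\sup_{0<y\le t}\|f(\cdot+2y)-2f(\cdot+y)+f\|_{L^2(0,T-2y)}
\]
and consider the condition
\begin{equation}\label{eq:ssbm}
\liminf_{t\to0}t^{-s}\omega(t)>0.
\end{equation}
The next result decides when the bounds in their Theorems~7 and~14 are attained.

\begin{theorem}[Matching lower bounds in H\"older spaces]\label{thm:bm}
Let $f\in C^{l,\alpha}([0,T])$ with $0<\alpha\le1$ and $f(0)=0$, and put $s=l+\alpha$.
\begin{enumerate}
\item[(a)] $\cv=\Theta(N^{1-\min\{2s,3\}})$ if and only if either $s\le3/2$ and \eqref{eq:ssbm} holds, or $s\ge3/2$ and $f'(T)\ne0$.
\item[(b)] $\icv=\Theta(N^{1-\min\{2s,4\}})$ if and only if either $s<2$ and \eqref{eq:ssbm} holds, or $s\ge2$ and $f$ is not affine.
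\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:pf-bm}.\end{proof}

\begin{remark}
The bound \eqref{eq:old} was stated with only an upper bound on the gaps. For $s<1/2$ some separation is needed. If $f(x)=|x-T/2|^s-(T/2)^s$ and the design contains $T/2$ and $T/2+\eta$, one summand grows like $\eta^{2s-1}$ as $\eta\to0$.
\end{remark}

\section{Consequences for credible intervals}\label{sec:ci}

We return to Mat\'ern kernels. For an open set $U$ with $\overline U\subset\Omega$, consider
\[
R(\hat\sigma^2)=\frac{\int_U[f(x)-m_N(x)]^2\,dx}{\hat\sigma^2\int_Uk_N(x)\,dx}.
\]
If $R\asymp1$, the intervals have the right order on $U$ in mean square. If $R\to0$, they are too wide. No expectation over $f$ is taken.

\begin{theorem}\label{thm:ci}
Let $0<s\le2\tau$ with $s\ne2\tau-d/2$. Let $f\in\cS^s$ be self-similar, and let $U$ contain the support of the function $\chi$ in Definition~\ref{def:ss}. Then
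\begin{equation}\label{eq:ratio}
R(\hat\sigma^2)\asymp N^{2(\nu-s)/d}/\hat\sigma^2 .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] $R(\ml)\asymp N^{-2(s-\tau)/d}$ if $s>\tau$.
\item[(b)] $R(\cv)\asymp1$ if $s<\tau+1/2$. If $s>\tau+1/2$ and $f$ is boundary-active, then $R(\cv)\asymp N^{-(2s-2\tau-1)/d}$.
\item[(c)] $R(\icv[L_N])\asymp1$ exactly when $(L_N)$ is adaptive. This is the case for $L_N=\delta/h$ with any fixed $\delta\in(0,\delta_0]$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:pf-ci}.\end{proof}

The depths in Corollary~\ref{cor:depth} are therefore also the thresholds for calibration. The exponent $s=2\tau-d/2$ has to be excluded. The function $k(\cdot,z)$ with $z\in\Omega$ is self-similar of this order, and it is interpolated exactly when $z\in X$.

\section{Conclusion and future work}\label{sec:conclusion}

For Mat\'ern priors, the ML and CV scale estimates stop adapting at smoothness $\tau$ and $\tau+1/2$, while ICV adapts up to $2\tau$. The number of layers that ICV must omit depends on whether $(1-\Delta)^\tau$ is a local operator. The following questions are not settled here.
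\begin{itemize}
\item Is a logarithmic depth necessary for integer $\tau$ when $d\ge2$?
\item What replaces \eqref{eq:law} for noisy data, or for designs that are not quasi-uniform?
\end{itemize}

\section{Proofs}\label{sec:proofs}

For a function $g$ defined on $X$, put $a(g)=K^{-1}g(X)$ and $Ig=\sum_na_n(g)k(\cdot,x_n)$. Thus $m_N=If$, $I=P_X$ on $H$, and
\begin{equation}\label{eq:rep}
\ip{Ig}v=\sum_na_n(g)v(x_n)\qquad(v\in H).
\end{equation}
We write $a=a(f)$ and
\[
q_S(g)=h^\nu\Big(\sum_{x_n\in S}a_n(g)^2\Big)^{1/2},\qquad q_\delta=q_{\Omega_\delta}.
\]
Fix $\rho\in C_c^\infty(B(0,1))$ with integral one and vanishing moments of orders $1,\dots,\lfloor2\tau\rfloor$, and let $\rho_t=t^{-d}\rho(\cdot/t)$. For $0<t\le1$ define
\[
\|v\|_{(t)}=\|v\|+t^{-\tau}\|v\|_2,\qquad E_t(g)=\|g-g*\rho_t\|_{(t)}+t^\tau\|A(g*\rho_t)\|_2 .
\]
Since $|1-\hat\rho(\xi)|\lesssim\min\{1,|\xi|\}^{2\tau}$ and $\hat\rho$ decays rapidly,
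\begin{equation}\label{eq:E}
E_t(g)\lesssim\big\|\min\{1,t\jx\}^\tau\jx^\tau\hat g\big\|_2\lesssim\|g\|,
\qquad|\ip gv|\le E_t(g)\|v\|_{(t)} .
\end{equation}
We use two standard facts about pseudodifferential operators with symbols or amplitudes in $S^r_{1,0}$ \citep[Sections~18.1--18.2]{Hormander}. An operator of order $r$ maps $H^u$ to $H^{u-r}$, with norm bounded by finitely many seminorms of its amplitude. The commutator of operators of orders $r$ and $r'$ has order $r+r'-1$.

\subsection{Basic estimates and expressions for the estimators}

\begin{lemma}\label{lem:flow}
There is a field $V\in C_c^\infty(\R^d;\R^d)$ whose flow $\Phi_t$ satisfies, for small $t>0$,
\begin{equation}\label{eq:flow}
\Omega_{Ct}\subset\Phi_{-t}(\Omega)\subset\Omega_{ct},\qquad\Omega^{ct}\subset\Phi_t(\Omega)\subset\Omega^{Ct}.
\end{equation}
In particular $\Phi_r(\Omega)$ increases with $r$. For $|t|\le1$, the operators $\cT_tw=w\circ\Phi_{-t}$ satisfy
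\begin{equation}\label{eq:T}
|\ip{\cT_tv}{\cT_tw}-\ip vw|\lesssim|t|\,\|v\|\|w\|,\qquad\|\cT_tw-w\|\lesssim|t|\,\|w\|_{H^{\tau+1}}.
\end{equation}
\end{lemma}
\begin{proof}
Cover $\partial\Omega$ by finitely many balls $O_i$ in which it is a Lipschitz graph. There are unit vectors $v_i$ such that $x+t(v_i+y)\in\Omega$ for $x\in\overline\Omega\cap O_i$, $|y|<c$ and small $t>0$. Take $V=-\sum\phi_iv_i$, where $0\le\phi_i\in C_c^\infty(O_i)$ and $\sum\phi_i=1$ near $\partial\Omega$. For $x\in\overline\Omega$ near the boundary,
\[
x-tV(x)+ty=x+\sum_it\phi_i(x)(v_i+y)\in\Omega,
\]
as one sees by adding the summands one at a time. Since $\Phi_{-t}(x)=x-tV(x)+\bigo(t^2)$, we get $\Phi_{-t}(\overline\Omega)\subset\Omega_{ct}$ with a smaller $c$. As $\Phi_{-t}$ is uniformly Lipschitz, this implies $\Omega^{ct}\subset\Phi_t(\Omega)$ after reducing $c$ again. The other two inclusions hold because $V$ is bounded.

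Let $\mathcal V=V\cdot\nabla$. For smooth functions, $\partial_t\cT_tw=-\mathcal V\cT_tw=-\cT_t\mathcal Vw$. The operator $A\mathcal V+\mathcal V^*A=[A,\mathcal V]-(\operatorname{div}V)A$ has order $2\tau$. Hence $|\partial_t\ip{\cT_tv}{\cT_tw}|\lesssim\|\cT_tv\|\|\cT_tw\|$. Gronwall's inequality, integration in $t$ and density give \eqref{eq:T}.
\end{proof}

We use the following case of \citet[Theorem~4.1]{ALT}. If $w\in H$ vanishes on a subset of $\overline\Omega$ with fill distance at most $t$, and $t$ is small, then $\|w\|_{L^2(\Omega)}\lesssim t^\tau\|w\|$ and $\sup_{\Omega}|w|\lesssim t^\nu\|w\|$. The function $w\circ\Phi_{Ct}$ vanishes on a set with fill distance $\bigo(t)$. Applying the first bound to it and using \eqref{eq:flow}, we obtain
\begin{equation}\label{eq:zeros}
\|w\|_{L^2(\Omega^t)}\lesssim t^\tau\|w\|,\qquad\sup_{\overline\Omega}|w|\lesssim t^\nu\|w\|.
\end{equation}

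Fix $\varphi\in C_c^\infty(B(0,1/(2C_{\rm qu})))$ with $\varphi(0)=1$. For $\mathbf c\in\R^N$ and $t\le h$ put $v_{\mathbf c,t}=\sum_nc_n\varphi((\cdot-x_n)/t)$. The summands have disjoint supports. So, first for integer $r$ and then by interpolation,
\begin{equation}\label{eq:bump}
v_{\mathbf c,t}(x_n)=c_n,\qquad\|v_{\mathbf c,t}\|_{H^r}\lesssim t^{d/2-r}|\mathbf c|\qquad(r\ge0).
\end{equation}
The exponential decay of $k$ and Schur's test give, for $t\le h$,
\begin{equation}\label{eq:sieve}
\int\frac{|\sum_nc_ne^{-ix_n\cdot\xi}|^2}{(1+t^2|\xi|^2)^\tau}\,d\xi
=\frac{(2\pi)^d}{t^d}\sum_{n,m}c_nc_mk\Big(\frac{x_n}t,\frac{x_m}t\Big)\lesssim t^{-d}|\mathbf c|^2 .
\end{equation}

\begin{lemma}\label{lem:coef}
\begin{enumerate}
\item[(a)] $N\icv[L]\asymp q_{Lh}(f)^2$.
\item[(b)] $q_0(g)\lesssim E_h(Ig)$, and $q_0(g)+\|Ig\|+h^{-\tau}\|Ig\|_{L^2(\Omega)}\lesssim h^{-\nu}|g(X)|$.
\item[(c)] Each $w\in H$ agrees on $\overline\Omega$ with some $\tilde w\in H$ such that
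\[
h^{-\nu}|w(X)|\lesssim\|\tilde w\|_{(h)}\lesssim\|w\|+h^{-\tau}\|w\|_{L^2(\Omega^h)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:loo}, the $n$th summand is $a_n^2/(K^{-1})_{nn}$. Here $(K^{-1})_{nn}$ is the least value of $\|w\|^2$ subject to $w(x_n)=1$ and $w=0$ on $X\setminus\{x_n\}$. It is $\lesssim h^{-2\nu}$ by \eqref{eq:bump}. It is $\gtrsim h^{-2\nu}$ by \eqref{eq:zeros}, because $X\setminus\{x_n\}$ has fill distance at most $4h$.

(b) By \eqref{eq:rep}, \eqref{eq:E} and \eqref{eq:bump}, $\mathbf c\cdot a(g)=\ip{Ig}{v_{\mathbf c,h}}\lesssim E_h(Ig)h^{-\nu}|\mathbf c|$. This is the first claim. For $v=v_{g(X),h}$ we have $\|Ig\|\le\|v\|$, and $\|v-Ig\|_{L^2(\Omega)}\lesssim h^\tau\|v\|$ by \eqref{eq:zeros}. Now \eqref{eq:bump} gives the second claim.

(c) Take $\tilde w=w-w*\rho_h+(1_{\Omega^h}w)*\rho_h$. The second inequality follows from \eqref{eq:E}. By Fourier inversion, the Cauchy--Schwarz inequality and \eqref{eq:sieve}, $\sum c_n\tilde w(x_n)\lesssim h^\nu|\mathbf c|\|\tilde w\|_{(h)}$, which gives the first.
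\end{proof}

By (a), the two terms in \eqref{eq:law} correspond to the sizes $h^{s-\tau}$ and $h^{1/2}D(L)^{1/2}$ of $q_{Lh}(f)$.

Let $f\in\cS^s$ have extension $F$, and write $F^t=F*\rho_t$. Convolution with $\rho_t$ reproduces polynomials of degree $\lfloor s\rfloor$, so $|F-F^t|\lesssim\osc(x,2t)$ on $B(x,t)$. Integrating, and using \eqref{eq:BH} if $s=2\tau$, gives $\|F-F^t\|_2\lesssim t^s$ and $|(F-F^h)(X)|\lesssim h^{s-d/2}$. The first bound implies $F\in B^s_{2,\infty}$. Summing over dyadic frequencies, or directly if $s=2\tau$, we get
\begin{equation}\label{eq:F}
\|F-F^t\|_2\lesssim t^s,\quad\|F^t\|_{H^r}\lesssim t^{s-r}\ \ (r>s\text{ or }r=2\tau),\quad E_t(F)\lesssim t^{s-\tau}\ \ (s>\tau).
\end{equation}
The second bound and Lemma~\ref{lem:coef}(b) give
\begin{equation}\label{eq:rem}
q_0(F-F^h)+\|I(F-F^h)\|+h^{-\tau}\|I(F-F^h)\|_{L^2(\Omega)}\lesssim h^{s-\tau}.
\end{equation}

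\subsection{The minimum-norm extension}\label{sec:ext}

Let $0<\mu\le1$. Let $M<\infty$ be the norm of a function $F$ in $B^{\tau+\mu}_{2,\infty}$ if $\mu<1$, and in $H^{\tau+1}$ if $\mu=1$. Put
\[
G_r=P_{\Phi_r(\Omega)}F,\quad G=G_0,\quad b(t)=\|G_t-G\|,\quad
\theta(t)=\begin{cases}t^\mu&\mu<1/2,\\t^{1/2}\log(2/t)&\mu=1/2,\\t^{1/2}&\mu>1/2.\end{cases}
\]
The curve $r\mapsto G_r$ has orthogonal increments, and the flow makes them almost stationary. This is the source of the exponent $1/2$.

\begin{lemma}\label{lem:ext}
Let $0<t\le1/2$. The constants in (a) and (b) do not depend on $F$.
\begin{enumerate}
\item[(a)] $\big|\|G-G_{-t}\|-b(t)\big|+|b(2t)-\sqrt2\,b(t)|\lesssim Mt^\mu$.
\item[(b)] $b(t)+E_t(G)\lesssim M\theta(t)$ and $\|G-IF\|\lesssim M\theta(h)$.
\item[(c)] If $\mu>1/2$, the limit $\beta(F)=\lim_j2^{j/2}b(2^{-j})$ exists. If it is positive, then $b(t)\asymp\|G-G_{-t}\|\asymp t^{1/2}$ as $t\to0$. If it is zero, both quantities are $\bigo(t^\mu)$. The restriction of $F$ is boundary-active if and only if $\beta(F)>0$.
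\end{enumerate}
\end{lemma}
\begin{proof}
(a) Interpolation in \eqref{eq:T} gives $\|\cT_tF-F\|\lesssim M|t|^\mu$. For $t$ of either sign, the function $z=\cT_t(F-G_r)-(F-G_{r+t})$ vanishes on $\Phi_{r+t}(\Omega)$, and $z'=\cT_{-t}z$ vanishes on $\Phi_r(\Omega)$. Thus $z\perp G_{r+t}$ and $z'\perp G_r$. By \eqref{eq:T}, up to errors $\bigo(|t|\|F\|\|z\|)$,
\[
\|z\|^2=\ip{F-G_r}{z'}-\ip Fz=\ip F{z'}-\ip Fz=\ip{\cT_tF-F}z .
\]
Hence $\|z\|\lesssim M|t|^\mu$, and so $\|G_{r+t}-\cT_tG_r\|\lesssim M|t|^\mu$. Up to errors of norm $\bigo(Mt^\mu)$ we therefore have
\[
G_{2t}-G_t=\cT_t(G_t-G),\qquad G-G_{-t}=\cT_{-t}(G_t-G).
\]
By \eqref{eq:T}, both have norm $b(t)+\bigo(Mt^\mu)$. The projections are nested, so $b(2t)^2=b(t)^2+\|G_{2t}-G_t\|^2$. This proves (a).

(b) By (a),
\begin{equation}\label{eq:rec}
|(2t)^{-1/2}b(2t)-t^{-1/2}b(t)|\lesssim Mt^{\mu-1/2}.
\end{equation}
Summing over dyadic scales and using $b\le\|F\|$ gives $b(t)\lesssim M\theta(t)$.

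For small $y\ne0$ take $t=2|y|/c$. By \eqref{eq:flow}, $\Phi_{-t}(\Omega)\subset\Omega+y\subset\Phi_t(\Omega)$. Translation invariance gives $G(\cdot-y)=P_{\Omega+y}[F(\cdot-y)]$. Hence
\begin{equation}\label{eq:transl}
\|G(\cdot-y)-G\|\le\|F(\cdot-y)-F\|+2\|G_t-G_{-t}\|\lesssim Mt^\mu+b(t).
\end{equation}
Averaging the square over $y$ in a ball gives $\int_{|\xi|>1/t}\jx^{2\tau}|\hat G|^2\lesssim M^2\theta(t)^2$ for all $t\le1$. Since $\tau>1/2$ and $t^{-1/2}\theta(t)$ is non-increasing, a dyadic summation in \eqref{eq:E} gives $E_t(G)\lesssim M\theta(t)$.

Now let $t=2h/c$ and $g=G_{-t}*\rho_h$. The distribution $AG_{-t}$ is a limit of combinations of point masses in $\Omega_{2h}$, so $Ag$ is supported in $\Omega$. Moreover,
\[
\|G-g\|+h^\tau\|Ag\|_2\lesssim\|G-G_{-t}\|+E_h(G)\lesssim M\theta(h).
\]
The error $e=G-IF=G-IG$ vanishes on $X$. By \eqref{eq:zeros},
\[
\|e\|^2=\ip Ge=\ip{G-g}e+\int_\Omega(Ag)e\lesssim M\theta(h)\|e\|.
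\]

(c) For $\mu>1/2$, \eqref{eq:rec} shows that $2^{j/2}b(2^{-j})=\beta(F)+\bigo(2^{-j(\mu-1/2)})$. As $b$ is monotone, this and (a) give the two alternatives. By \eqref{eq:flow},
\[
\|f\|_\Omega^2-\|f\|_{\Omega_{ct}}^2\le\|G-G_{-t}\|^2\le\|f\|_\Omega^2-\|f\|_{\Omega_{Ct}}^2,
\]
which gives the last claim.
\end{proof}

If $f\in\cS^s$ with $s>\tau+1/2$, we apply the lemma with some $\mu\in(1/2,1)$ below $s-\tau$. It gives
\begin{equation}\label{eq:half}
b(t)+E_t(G)\lesssim t^{1/2},\qquad\|G-If\|\lesssim h^{1/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Since $\beta$ is a seminorm, the functions that are not boundary-active form a linear space. It suffices to show that this space does not contain $1$. Let $F\in C_c^\infty$ equal $1$ near $\overline\Omega$, and suppose that $\beta(F)=0$. Lemma~\ref{lem:ext}(c) and \eqref{eq:transl}, with $\mu=1$, give $\|G(\cdot-y)-G\|\lesssim|y|$. Thus $w=\partial_jG\in H$. This function vanishes on $\Omega$, and $Aw$ is supported in $\overline\Omega$. For $t>0$, $\cT_tw$ vanishes near $\overline\Omega$, so $\ip w{\cT_tw}=0$. By \eqref{eq:T} and density, $\cT_tw\to w$ as $t\to0$, so $w=0$. Hence $G$ is constant. This is impossible, as $G\in L^2(\R^d)$ and $G=1$ on $\Omega$.

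For $s=2\tau$, the functions that are not self-similar also form a linear space. If $\tau\in\N$ it does not contain $1$, because then $AG=1$ on $\Omega$. If $\tau\notin\N$ the same conclusion follows from the first part and Lemma~\ref{lem:test} below.
\end{proof}

\subsection{Interior estimates}

For $\delta\ge0$ and $x\ne0$ put
\[
J_\delta(x)=\frac1{\Gamma(-\tau)}\int_0^\infty e^{-\delta^2t}\,t^{-\tau-1}(4\pi t)^{-d/2}e^{-|x|^2/(4t)}\,dt .
\]
If $v,w\in H$ have supports at positive distance, then
\begin{equation}\label{eq:J}
\ip vw=\iint J_1(x-y)v(y)w(x)\,dx\,dy .
\end{equation}
For test functions, this is the heat kernel formula for $(1-\Delta)^{-z}$, $\operatorname{Re}z>0$, continued to $z=-\tau$; both sides are entire in $z$. The general case follows by approximation. We have $J_\delta(x)=\delta^{d+2\tau}J_1(\delta x)$ for $\delta>0$. Also $|J_\delta|\le|J_0|$ and $J_\delta\to J_0=\kappa|x|^{-d-2\tau}$ as $\delta\to0$. The constant $\kappa$ vanishes exactly when $\tau\in\N$. Put $\iota=0$ in that case and $\iota=1$ otherwise.

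\begin{lemma}\label{lem:loc}
Let $h\le\ell\le1$ and $v,w\in H$.
\begin{enumerate}
\item[(a)] If the supports of $v$ and $w$ are at least $\ell$ apart, then $|\ip vw|\lesssim\iota\,\ell^{-\tau}\|v\|\|w\|_2$.
\item[(b)] If $|\partial^\alpha\chi|\le C_\alpha\ell^{-|\alpha|}$ for all $\alpha$, then $\|\chi v\|_{(h)}\lesssim\|v\|_{(h)}$ and
\[
|\ip{\chi v}w-\ip v{\chi w}|\lesssim(h/\ell)\|v\|_{(h)}\|w\|_{(h)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\iota=0$, use \eqref{eq:J}. Otherwise put $v'=v*\rho_{\ell/2}$. By \eqref{eq:E}, $\|Av'\|_2\lesssim\ell^{-\tau}\|v\|$ and $\|v-v'\|_2\lesssim\ell^\tau\|v\|$. The first bound controls $\ip{v'}w$. For $\ip{v-v'}w$, use the second bound, \eqref{eq:J} and $\int_{|x|\ge\ell/2}|J_1|\lesssim\ell^{-2\tau}$.

(b) Dilate by $h$. Up to a common normalisation, $\|\cdot\|_{(h)}$ becomes equivalent to the $H^\tau$ norm, and the symbol of $A$ becomes $p(\xi)=(h^2+|\xi|^2)^\tau$. The cutoff becomes $\tilde\chi=\chi(h\,\cdot)$, whose derivatives of positive order are $\bigo(h/\ell)$. This gives the first claim.

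Write $p=p_0+p_1$, where $p_0$ is $p$ times a fixed smooth cutoff equal to $1$ near the origin. The symbol $p_1$ is bounded in $S^{2\tau}_{1,0}$ uniformly in $h$. Up to a constant factor, the commutator $[p_1(D),\tilde\chi]$ has the amplitude $\nabla p_1(\xi)\cdot\int_0^1\nabla\tilde\chi(x+r(y-x))\,dr$. Its norm from $H^\tau$ to $H^{-\tau}$ is therefore $\bigo(h/\ell)$.

Split $p_0$ smoothly into pieces on $|\xi|\asymp2^{-j}\ge h$ and one piece on $|\xi|\lesssim h$. Since $|\partial^\alpha p|\lesssim(h+|\xi|)^{2\tau-|\alpha|}$, their convolution kernels have first absolute moments $\bigo(2^{-j(2\tau-1)})$ and $\bigo(h^{2\tau-1})$. These have a bounded sum because $2\tau>1$. By Schur's test, $[p_0(D),\tilde\chi]$ has norm $\bigo(h/\ell)$ on $L^2$.
\end{proof}

Put $\gamma(L)=L^{-\tau}$ if $\tau\notin\N$, and $\gamma(L)=e^{-cL}$ if $\tau\in\N$.

\begin{lemma}\label{lem:interior}
There is $L_0$ with the following property. If $\Psi\in H^{2\tau}$, $e=\Psi-I\Psi$, $L\ge L_0$ and $\delta=Lh\le1$, then
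\[
q_\delta(\Psi)+h^{-\tau}\|e\|_{L^2(\Omega_\delta)}\lesssim h^\tau\|A\Psi\|_{L^2(\Omega)}+\gamma(L)\|e\|,
\]
with a constant independent of $\Psi$.
\end{lemma}
\begin{proof}
Let $j_*\ge0$ be an integer such that $\ell=\delta/(4j_*+8)\ge h$. For $0\le j\le j_*$ put $r_j=\delta/2+(2j+1)\ell$. Mollifying indicator functions gives cutoffs $0\le\chi_j\le1$ as in Lemma~\ref{lem:loc}(b), equal to $1$ on $\Omega_{r_j}$ and supported in $\Omega_{r_j-\ell}$. The supports of $\chi_{j+1}$ and $1-\chi_j$ are at least $\ell$ apart. Put
\[
y_j=\|\chi_je\|,\qquad Y=h^\tau\|A\Psi\|_{L^2(\Omega)}+\iota(h/\ell)^\tau\|e\|.
\]
As $e$ vanishes on $X$, \eqref{eq:zeros} gives $\|\chi_je\|_{(h)}\lesssim y_j$. With $\tilde e$ from Lemma~\ref{lem:coef}(c), it also gives $y_j=\|\chi_j\tilde e\|\lesssim\|e\|$.

Let $w=\chi_{j+1}e=\chi_{j+1}\chi_je$. By Lemma~\ref{lem:loc}(b),
\[
y_{j+1}^2=\ip e{\chi_{j+1}w}-\ip{(1-\chi_j)e}{\chi_{j+1}w}+\bigo\big((h/\ell)y_jy_{j+1}\big).
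\]
The function $\chi_{j+1}w$ vanishes on $X$, so the first term equals $\int_\Omega(A\Psi)\chi_{j+1}w$. Lemma~\ref{lem:loc}(a) applies to the second. As $\|w\|_2\lesssim h^\tau y_{j+1}$, we obtain
\[
y_{j+1}\le C_0(h/\ell)y_j+C_0Y,
\]
where $C_0\ge1$ does not depend on $j_*$. Take $j_*=\lceil\tau\rceil$ if $\tau\notin\N$, and $j_*=\lfloor L/(8C_0)\rfloor-2$ if $\tau\in\N$. For $L_0$ large, $C_0h/\ell\le1/2$ in both cases. Iteration then bounds $y_{j_*}+Y$ by the right-hand side of the claim.

We have $\|e\|_{L^2(\Omega_\delta)}\le\|\chi_{j_*}e\|_2\lesssim h^\tau y_{j_*}$. Finally, let $\mathbf c$ be supported on the nodes in $\Omega_\delta$. The support of $v=v_{\mathbf c,h}$ is at least $\ell$ away from that of $1-\chi_{j_*}$. By \eqref{eq:rep}, \eqref{eq:bump} and Lemma~\ref{lem:loc}(a),
\[
\mathbf c\cdot a(\Psi)=\ip\Psi v-\ip{\chi_{j_*}e}v-\ip{(1-\chi_{j_*})e}v\lesssim h^{-\nu}|\mathbf c|(y_{j_*}+Y).\qedhere
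\]
\end{proof}

\begin{lemma}\label{lem:bulk}
Let $f\in\cS^s$, and let $U$ be a fixed open set with $\overline U\subset\Omega$.
\begin{enumerate}
\item[(a)] $q_U(f)+h^{-\tau}\|f-If\|_{L^2(U)}\lesssim h^{s-\tau}$.
\item[(b)] If $f$ is self-similar and $\supp\chi\subset U$, then $q_U(f)\gtrsim h^{s-\tau}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $\delta\in(0,1]$ with $U\subset\Omega_\delta$, and apply Lemma~\ref{lem:interior} to $\Psi=F^h$. Here $\gamma(\delta/h)\lesssim h^\tau$ and $\|e\|\le\|A\Psi\|_2\lesssim h^{s-2\tau}$. The remainder $F-F^h$ is covered by \eqref{eq:F} and \eqref{eq:rem}.

(b) If $s=2\tau$, then $\sum_na_n\chi(x_n)=\ip{If}\chi\to\ip G\chi\ne0$. The Cauchy--Schwarz inequality gives $q_U(f)\gtrsim h^{\nu+d/2}=h^\tau$.

Let $s<2\tau$. We use the functional
\[
\mathcal K(g,t)=\inf_{g=g_0+g_1}\big(\|g_0\|_2+t^{2\tau}\|g_1\|_{H^{2\tau}}\big)\asymp\big\|\min\{1,t\jx\}^{2\tau}\hat g\big\|_2 .
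\]
It satisfies $\mathcal K(\chi g,t)\lesssim\mathcal K(g,t)$, and self-similarity gives $\mathcal K(\chi f,t)\gtrsim t^s$. Choose $\zeta\in C_c^\infty(U)$ equal to $1$ near $\supp\chi$. Put $m=If$ and $m'=\sum_n\zeta(x_n)a_nk(\cdot,x_n)$. With $t'=\min\{t,h\}$, \eqref{eq:sieve} gives
\[
\mathcal K(m',t)\le(t/t')^{2\tau}\mathcal K(m',t')\lesssim t^{2\tau}(t')^{-d/2}h^{-\nu}q_U(f).
\]
For $x$ near $\supp\chi$ and every $\alpha$,
\[
\partial^\alpha(m-m')(x)=\ip m{(1-\zeta)\partial_x^\alpha k(x,\cdot)}=\bigo(\|m\|).
\]
So $\mathcal K(\chi(m-m'),t)\lesssim t^{2\tau}\|m\|$. From $\|F^h\|^2\le\|F^h\|_2\|AF^h\|_2$, \eqref{eq:F} and \eqref{eq:rem} we get $\|m\|\lesssim h^{s/2-\tau}$, and hence $h^{2\tau}\|m\|=o(h^s)$. Taking $t=\lambda h$, we conclude that for each fixed $\lambda>0$,
\begin{equation}\label{eq:lambda}
\lambda^s\lesssim h^{-s}\|f-If\|_{L^2(U)}+\lambda^{2\tau}\min\{1,\lambda\}^{-d/2}h^{\tau-s}q_U(f)+o(1),
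\end{equation}
with an implied constant independent of $\lambda$. The first term on the right is bounded by (a). A large $\lambda$ gives (b).
\end{proof}

\subsection{Proofs for Section~\ref{sec:cv}}\label{sec:pf-cv}

\begin{proof}[Proof of Theorem~\ref{thm:cv}]
For any $F$ as in Lemma~\ref{lem:ext}, Lemma~\ref{lem:coef}(b) gives
\[
q_0(F)\lesssim E_h(IF)\lesssim E_h(G)+\|G-IF\|\lesssim M\theta(h).
\]
If $\tau<s\le\tau+1/2$, take $\mu=s-\tau$. If $s>\tau+1/2$, use \eqref{eq:half}. If $s\le\tau$, apply the bound to $F^h$ with $\mu=1/4$ and $M\lesssim h^{s-\tau-1/4}$, and add \eqref{eq:rem}. By Lemma~\ref{lem:coef}(a), this proves the upper bounds. The lower bound for self-similar $f$ is Lemma~\ref{lem:bulk}(b).

Let $f$ be boundary-active, let $t=\lambda h$ with $\lambda\ge1$, and put $w=G-G_{-t}$. This function vanishes on $\Phi_{-t}(\Omega)$, which has fill distance $\bigo(t)$. By \eqref{eq:zeros} and Lemma~\ref{lem:coef}(c), $h^{-\nu}|w(X)|\lesssim\lambda^\tau\|w\|$. Therefore
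\[
\|w\|^2=\ip Gw=\ip{G-If}w+\sum_na_nw(x_n)\lesssim\big(h^{1/2}+\lambda^\tau q_0(f)\big)\|w\|.
\]
Lemma~\ref{lem:ext}(c) gives $\|w\|\gtrsim(\lambda h)^{1/2}$. A large fixed $\lambda$ yields $q_0(f)\gtrsim h^{1/2}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:icv}}\label{sec:pf-icv}

Part (ii) and the last sentence of Theorem~\ref{thm:icv} follow from Lemmas~\ref{lem:coef}(a) and~\ref{lem:bulk}, provided that $\delta_0<\dist(\supp\chi,\partial\Omega)$ in (ii). Below, $\delta=Lh\le\delta_0$ and $\delta_0$ is sufficiently small.

\begin{proof}[Proof of Theorem~\ref{thm:icv}(i)]
Since $\icv[L]\le\cv$, we may assume that $s>\tau+1/2$ and $L\ge L_0$. Choose $C$ with $\Omega^\delta\subset\Phi_{C\delta}(\Omega)$, and put
\[
w=G_{C\delta}-F,\qquad\Psi=F^h+w*\rho_\delta .
\]
As $w$ vanishes on $\Omega^\delta$, we have $\Psi=F^h$ on $\overline\Omega$. By \eqref{eq:F} and \eqref{eq:half}, $E_\delta(w)\lesssim\delta^{1/2}$, and
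\[
\Psi-G=(F^h-F)+(w*\rho_\delta-w)+(G_{C\delta}-G)
\]
has norm $\bigo(\delta^{1/2})$. Hence $\|\Psi-I\Psi\|\le\|\Psi-G\|+\|G-IG\|\lesssim\delta^{1/2}$. If $\tau\in\N$, then $A(w*\rho_\delta)$ vanishes on $\Omega$. So in either case
\[
h^\tau\|A\Psi\|_{L^2(\Omega)}\lesssim h^{s-\tau}+\iota L^{-\tau}\delta^{1/2}.
\]
Lemma~\ref{lem:interior} and \eqref{eq:rem} give $q_\delta(f)\lesssim h^{s-\tau}+\gamma(L)L^{1/2}h^{1/2}$, which is \eqref{eq:law}.
\end{proof}

For part (iii) we show that $G-F$, which vanishes on $\Omega$, has a definite size just outside $\Omega$. When $\tau\notin\N$, the operator $A$ detects this from inside. The next lemma makes the detection quantitative.

Let $\tau\notin\N$. Fix $p$ with $d+2\tau+1<p<d+4\tau$, which is possible as $\tau>1/2$. Let $\cW$ be the Hilbert space of functions that vanish on $B(0,2)$ and have $\|v\|_\cW^2=\int v(y)^2(1+|y|)^{-p}dy<\infty$. For $\psi\in C_c^\infty(B(0,1))$ put
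\[
\ell_{\psi,\delta}(v)=\iint\psi(x)J_\delta(x-y)v(y)\,dx\,dy .
\]

\begin{lemma}\label{lem:anti}
Given $r,\varepsilon,\eta>0$, there are finitely many $\psi_i\in C_c^\infty(B(0,1))$ such that, for all small $\delta$ and all $v\in\cW$,
\[
\|v*\rho_\varepsilon\|_{L^2(B(0,r))}^2\le\sum_i\ell_{\psi_i,\delta}(v)^2+\eta\|v\|_\cW^2 .
\]
\end{lemma}
\begin{proof}
Since $p<d+4\tau$, the functionals $\ell_{\psi,\delta}$ are bounded on $\cW$. By dominated convergence they tend to $\ell_{\psi,0}$ in norm as $\delta\to0$.

Suppose that $\ell_{\psi,0}(v)=0$ for all $\psi$, and put $\varrho=d+2\tau$. As $\kappa\ne0$, the integral $\int|x-y|^{-\varrho}v(y)\,dy$ vanishes for $|x|<1$. Since $\Delta|x|^{-\varrho}=\varrho(\varrho+2-d)|x|^{-\varrho-2}$, the same holds with $\varrho+2j$ in place of $\varrho$ for all $j\ge0$. Differentiating in $x$, induction on $|\alpha|$ gives
\[
\int(x-y)^\alpha|x-y|^{-\varrho-2j}v(y)\,dy=0\qquad(j\ge|\alpha|,\ |x|<1).
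\]
Take $x=0$ and $j=|\alpha|$. The image of the finite signed measure $|y|^{-\varrho}v(y)\,dy$ under $y\mapsto y/|y|^2$ has compact support, and all its moments vanish. Hence $v=0$.

The linear family $\{\ell_{\psi,0}\}$ is therefore dense in the dual of $\cW$, and contains an orthonormal basis $(\ell_{\psi_i,0})_{i\ge1}$. The map $\mathcal C\colon v\mapsto v*\rho_\varepsilon$ from $\cW$ to $L^2(B(0,r))$ is Hilbert--Schmidt. Its norm on the common null space of the first $n$ functionals thus tends to zero. For $n$ large,
\[
\|\mathcal Cv\|_{L^2(B(0,r))}^2\le C\sum_{i\le n}\ell_{\psi_i,0}(v)^2+\tfrac\eta2\|v\|_\cW^2 .
\]
Now replace $\ell_{\psi_i,0}$ by $\ell_{\psi_i,\delta}$ for small $\delta$, and absorb the constant into the $\psi_i$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\tau\notin\N$ and $s>\tau+1/2$, and let $f\in\cS^s$ be boundary-active. For every small $\delta>0$ there is a smooth $\psi$ supported in $\Omega_\delta$ such that
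\[
\ip G\psi\gtrsim\delta^{1/2},\qquad\|\psi\|\lesssim1,\qquad|\psi(X)|\lesssim\delta^\tau h^{-d/2}\ \text{ whenever }h\le\delta .
\]
\end{lemma}
\begin{proof}
Let $u=G-F$ and $\Lambda(t)=\|u\|_{L^2(\Omega^t)}$. The function $u$ vanishes on $\Omega$, and $E_t(u)\lesssim t^{1/2}$ by \eqref{eq:F} and \eqref{eq:half}.

\emph{Step 1: the size of $u$ outside $\Omega$.} For small $t$ and suitable $C$, the function $G-G_{Ct}$ vanishes on $\Omega$ and equals $u$ on $\Omega^t$. By \eqref{eq:zeros} and \eqref{eq:half},
\begin{equation}\label{eq:Lup}
\Lambda(t)\lesssim t^{\tau+1/2}.
\end{equation}
Since $u\in L^2$, this holds for all $t>0$. Conversely, $b(t)=\|P_{\Phi_t(\Omega)}u\|$. For $\varepsilon\le1$, the function $u*\rho_{\varepsilon t}$ agrees on $\Phi_t(\Omega)$ with $(1_{\Omega^{Ct}}u)*\rho_{\varepsilon t}$. Lemma~\ref{lem:ext}(c) therefore gives
\[
t^{1/2}\lesssim b(t)\le\|u-u*\rho_{\varepsilon t}\|+\|(1_{\Omega^{Ct}}u)*\rho_{\varepsilon t}\|\lesssim(\varepsilon t)^{1/2}+(\varepsilon t)^{-\tau}\Lambda(Ct).
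\]
A small $\varepsilon$ shows that $\Lambda(\delta)\gtrsim\delta^{\tau+1/2}$ for small $\delta$. Since $\|u-u*\rho_{\varepsilon\delta}\|_2\lesssim(\varepsilon\delta)^{\tau+1/2}$, we can now fix $\varepsilon$ such that
\begin{equation}\label{eq:Llow}
\|u*\rho_{\varepsilon\delta}\|_{L^2(\Omega^\delta)}\gtrsim\delta^{\tau+1/2}.
\end{equation}

\emph{Step 2: localisation.} Let $Z$ be a maximal $4\delta$-separated subset of $\Omega_{3\delta}$. By \eqref{eq:flow}, the balls $B(z,r\delta)$, $z\in Z$, cover $\Omega^\delta$ for some $r$ independent of $\delta$. The functions $v_z=u(z+\delta\,\cdot)$ belong to $\cW$. By \eqref{eq:Llow},
\[
\sum_z\|v_z*\rho_\varepsilon\|^2_{L^2(B(0,r))}\gtrsim\delta^{2\tau+1-d}.
\]
Separation gives $\sum_z(1+|x-z|/\delta)^{-p}\lesssim(1+\dist(x,\Omega)/\delta)^{d-p}$. By \eqref{eq:Lup} and $p>d+2\tau+1$,
\[
\sum_z\|v_z\|_\cW^2\lesssim\delta^{-d}\sum_{j\ge0}2^{j(d-p)}\Lambda(2^j\delta)^2\lesssim\delta^{2\tau+1-d}.
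\]
Apply Lemma~\ref{lem:anti} with a small fixed $\eta$ and sum over $z$. For one of the finitely many indices $i$, which may depend on $\delta$, we get $\sum_z\ell_{\psi_i,\delta}(v_z)^2\gtrsim\delta^{2\tau+1-d}$.

\emph{Step 3: the test function.} Let $(c_z)$ be the unit vector in the direction of $(\ell_{\psi_i,\delta}(v_z))_z$, and put
\[
\psi=\delta^\nu\sum_zc_z\psi_i((\cdot-z)/\delta).
\]
The summands have disjoint supports in $\Omega_{2\delta}$, so $\|\psi\|_{(\delta)}\lesssim1$. Each support contains $\bigo((\delta/h)^d)$ nodes, which gives the bound on $|\psi(X)|$. By \eqref{eq:J} and scaling,
\[
\ip u\psi=\delta^{\nu+d-2\tau}\sum_zc_z\ell_{\psi_i,\delta}(v_z)\gtrsim\delta^{1/2}.
\]
Finally, $|\ip F\psi|\lesssim E_\delta(F)\lesssim\delta^{s-\tau}=o(\delta^{1/2})$, and $G=u+F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:icv}(iii)]
For $L\ge1$, Lemma~\ref{lem:test} and \eqref{eq:half} give
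\[
(Lh)^{1/2}\lesssim\ip{G-If}\psi+\sum_na_n\psi(x_n)\lesssim h^{1/2}+L^\tau q_\delta(f).
\]
Thus $q_{Lh}(f)\gtrsim h^{1/2}L^{1/2-\tau}$ once $L$ exceeds a constant. Smaller values of $L$ are covered because $q_{Lh}(f)$ is non-increasing in $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:icv}(iv)]
Order the nodes increasingly. Put $\alpha_n=h^\nu|a_n|$ and $Q^2=\sum_{1<n<N}\alpha_n^2$. We first show that $Q\gtrsim h^{1/2}$. Let $t=\lambda h$ with $\lambda\ge1$ fixed, and let $v=\varphi((\cdot-x_1)/t)$. By \eqref{eq:E} and \eqref{eq:half}, $|\ip{If}v|\lesssim t^{1/2-\nu}$. The support of $v$ contains $\bigo(\lambda)$ nodes and does not contain $x_N$. So \eqref{eq:rep} gives
\[
\alpha_1\lesssim\lambda^{1/2-\nu}h^{1/2}+\lambda^{1/2}Q .
\]
The same holds for $\alpha_N$. Since $\nu>1/2$ and $q_0(f)\gtrsim h^{1/2}$, a large $\lambda$ gives $Q\gtrsim h^{1/2}$.

Next we use exponential B-splines to bound each $\alpha_n$ by its inner neighbours. Let $e_h$ solve $(h^2-d^2/dy^2)^\tau e_h=0$, with $e_h^{(2\tau-1)}(0)=1$ and all lower derivatives zero at $0$. It depends smoothly on $h$, and $e_0(y)=y^{2\tau-1}/(2\tau-1)!$. For $2\le n\le N-2\tau+1$ and $0\le i\le2\tau$, put $y_i=(x_{n-1+i}-x_{n-1})/h$. Choose weights with $w_0=1$ and $\sum_iw_ie_h(\cdot-y_i)\equiv0$. This condition amounts to $2\tau$ linear equations for the Cauchy data at $0$. At $h=0$ they form a Vandermonde system whose nodes have gaps in $[1/C_{\rm qu},2]$. So for small $h$ the weights exist and are uniformly bounded. Define
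\[
B(x)=\sum_iw_i\,(1_{[0,\infty)}e_h)\Big(\frac{x-x_{n-1}}h-y_i\Big).
\]
This function is uniformly bounded and vanishes outside $(x_{n-1},x_{n+2\tau-1})$. It satisfies $\|B\|_{(h)}\lesssim h^{-\nu}$ and $|B(x_n)|=|e_h(y_1)|\gtrsim1$. Since $AB$ is a combination of point masses at nodes,
\[
\sum_ma_mB(x_m)=\ip{If}B=\ip FB=\bigo(h^{s-\tau-\nu}).
\]
Therefore $\alpha_n\le C(\alpha_{n+1}+\dots+\alpha_{n+2\tau-2}+h^{s-\tau})$. The mirror image of this inequality holds as well. At each end, $\bigo(1+L)$ nodes lie outside $\Omega_\delta$. Iterating outwards from the retained nodes gives
\[
h^{1/2}\lesssim Q\lesssim e^{CL}\big(q_\delta(f)+h^{s-\tau}\big).
\]
By part (ii), $h^{s-\tau}\lesssim q_\delta(f)$, and the claim follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:bm}}\label{sec:pf-bm}

\begin{proof}[Proof of Theorem~\ref{thm:bm}]
Let $h=T/N$. Let $m$ be the piecewise linear interpolant of $f$ at $x_0,\dots,x_N$, and let $a_n$ be the jump of $-m'$ at $x_n$ for $1\le n<N$. With $\Delta_n=x_{n+1}-x_n$, the summands of $N\cv$ are \citep[Section~8.1]{NKKM}
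\[
\frac{\Delta_{n-1}\Delta_n}{\Delta_{n-1}+\Delta_n}a_n^2\asymp ha_n^2\quad(n<N),
\qquad\frac{[f(x_N)-f(x_{N-1})]^2}{\Delta_{N-1}}\quad(n=N).
\]

Let $s<2$. On intervals of length $\bigo(h)$, $f$ is within $\bigo(h^s)$ of an affine function. Hence $|f-m|\lesssim h^s$ and $|a_n|\lesssim h^{s-1}$. So $h^{3/2}|a|\lesssim h^s$, and any bounded number of the $a_n$ contributes only $\bigo(h^{s+1/2})$ to this quantity. We claim that $h^{3/2}|a|\gtrsim h^s$ if and only if \eqref{eq:ssbm} holds.

The second difference of $m$ at $x$ with step $y$ is $-\sum_na_n(y-|x_n-x-y|)_+$. For $y\le\lambda h$ and $\lambda\ge1$, at most $\bigo(\lambda)$ of these terms are non-zero. Therefore
\[
\omega(\lambda h)\lesssim h^s+\lambda^2h^{3/2}|a| .
\]
Under \eqref{eq:ssbm}, a large $\lambda$ gives $h^{3/2}|a|\gtrsim h^s$.

Conversely, there is $g\in H^2(0,T)$ with $\|f-g\|_{L^2}+h^2\|g''\|_{L^2}\lesssim\omega(h)$ \citep[Chapter~6, Theorem~2.4]{DL}. Let a bar denote the moving average of radius $t=\varepsilon h$, where $\varepsilon$ is so small that $2t<\min_n\Delta_n$. At $x_1,\dots,x_{N-1}$ write $f=(f-\bar f)+\overline{f-g}+\bar g$. The first part is $\bigo(t^s)$. The squares of the second part sum to $\bigo(t^{-1}\omega(h)^2)$. The slope jump of the third part at $x_n$ is at most $\int_{x_{n-1}}^{x_{n+1}}|\bar g''|$ for $2\le n\le N-2$. Treating $a_1$ and $a_{N-1}$ separately, we get
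\[
h^{3/2}|a|\lesssim\varepsilon^sh^s+\varepsilon^{-1/2}\omega(h)+h^{s+1/2}.
\]
If the left side is $\gtrsim h^s$, a small $\varepsilon$ gives $\omega(T/N)\gtrsim N^{-s}$. As $\omega$ is monotone, \eqref{eq:ssbm} follows. This proves the claim, and with it (b) for $s<2$.

For $s\ge2$ we have $|a_n|\lesssim h$, and $a=0$ if $f$ is affine. Otherwise some $\psi\in C_c^\infty(0,T)$ has $\int f\psi''\ne0$. Then $\sum_na_n\psi(x_n)=-\int m\psi''$ has a non-zero limit, so $\sum_{1<n<N}a_n^2\gtrsim h$. This completes (b).

For (a), the last summand is $\bigo(h^{2s-1})$ if $l=0$, and equals $\Delta_{N-1}(f'(T)^2+o(1))$ if $l\ge1$. For $s<3/2$ it is $o(h^{2s-2})$, so the claim decides the rate. For $s>3/2$ the other summands total $o(h)$, so $f'(T)$ decides it. For $s=3/2$, the total is of order $h$ if $f'(T)\ne0$, and otherwise the claim applies again.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ci}}\label{sec:pf-ci}

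\begin{proof}[Proof of Theorem~\ref{thm:ci}]
The variance $k_N(x)$ is the supremum of $w(x)^2$ over all $w$ with $\|w\|\le1$ that vanish on $X$. By \eqref{eq:zeros}, $k_N\lesssim h^{2\nu}$ on $\Omega$. A bump centred at $x$ shows that $k_N(x)\gtrsim(\varepsilon h)^{2\nu}$ if $\dist(x,X)\ge\varepsilon h$. The remaining points have volume $\bigo(\varepsilon^d)$. Hence $\int_Uk_N\asymp h^{2\nu}$.

By Lemma~\ref{lem:bulk}(a), \eqref{eq:ratio} will follow from $\|f-If\|_{L^2(U)}\gtrsim h^s$. If $s<2\tau-d/2$, use \eqref{eq:lambda} with a small $\lambda$. Its second term is $\bigo(\lambda^{2\tau-d/2})$ by Lemma~\ref{lem:bulk}(a), and can be absorbed into the left side.

Let $s>2\tau-d/2$, so that $F\in H$. Choose an open $U'\supset\supp\chi$ with $\overline{U'}\subset U$, and $\zeta\in C_c^\infty(U)$ equal to $1$ near $\overline{U'}$. Let $\mathbf c$ be a unit vector supported on the nodes in $U'$ with $\mathbf c\cdot a=h^{-\nu}q_{U'}(f)$. Put $t=\lambda h$ with $\lambda\le1$, and $v=v_{\mathbf c,t}$. By \eqref{eq:bump}, \eqref{eq:F} and Lemma~\ref{lem:loc}(a),
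\begin{align*}
h^{-\nu}q_{U'}(f)&=\ip{F^t}v+\ip{\zeta(If-F^t)}v+\ip{(1-\zeta)(If-F^t)}v\\
&\lesssim t^{s-2\tau+d/2}+t^{d/2-2\tau}\big(\|f-If\|_{L^2(U)}+t^s\big)+t^{d/2}.
\end{align*}
The last term is at most the first, as $s\le2\tau$. Lemma~\ref{lem:bulk}(b) now gives
\[
1\lesssim\lambda^{s-2\tau+d/2}+\lambda^{d/2-2\tau}h^{-s}\|f-If\|_{L^2(U)} .
\]
A small $\lambda$ completes the proof of \eqref{eq:ratio}. Statements (a)--(c) follow by inserting $\ml\asymp N^{-1}$ and the rates of Theorems~\ref{thm:cv} and~\ref{thm:icv}.
\end{proof}

\end{document}
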